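\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp bias bounds and the acceleration threshold for relaxed proximal-point Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the Implicit Midpoint Langevin Algorithm (IMLA) of Klatzer et al.\ is an accelerated sampler. We consider potentials on $\R^d$ that are $L$-smooth and are the sum of an $m$-strongly convex quadratic and a convex $\ell$-smooth term, as in imaging problems with Gaussian noise. Every smooth strongly convex potential has this form with $\ell=L-m$. For every step size $\delta$ up to the accelerated value $2/\sqrt{Lm}$, we prove that the $2$-Wasserstein bias is at most
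\[
\sqrt{d/m}\;\min\big\{5\delta\sqrt{\nu L},\ \sqrt{2\delta\nu},\ 3\big\},\qquad \nu=\ell^2/(\ell+m).
\]
The bound needs no third derivatives and vanishes for Gaussian targets, and its middle term does not depend on the stiffness $L$. In high dimension all three terms are attained up to a universal constant. With $\kappa=L/m$, it follows that IMLA reaches accuracy $\eta\sqrt{d/m}$ in order $\sqrt\kappa\log(1/\eta)$ steps, in the worst case over the class, if and only if $\nu\lesssim\eta^2\sqrt{Lm}$. Over all smooth strongly log-concave targets it needs order $(\kappa/\eta)\log(1/\eta)$ steps. We also prove a stiffness-independent bias bound for non-smooth Lipschitz priors such as total variation, without smoothing.
\end{abstract}

\section{Introduction}

Bayesian methods for imaging inverse problems require samples from posterior distributions that are high-dimensional and badly conditioned. When the posterior is log-concave, such samples are commonly obtained by discretising the overdamped Langevin diffusion. Explicit discretisations are stable only for steps of order $1/L$, where $L$ is the largest curvature of the potential, so their cost grows linearly with the condition number $\kappa$. Stabilised \cite{PVZ} and implicit \cite{HSR,K} integrators were introduced to relax this restriction.

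We study the Implicit Midpoint Langevin Algorithm (IMLA) of Klatzer, Dobson, Altmann, Pereyra, Sanz-Serna and Zygalakis \cite{K}. It is exact for Gaussian targets. For every smooth strongly log-concave target and a suitable step size $\delta_*$, it approaches its own invariant law in order $\sqrt\kappa$ steps. Whether this is useful depends on how far that law is from the target. The main theorem of \cite{K}, which adapts an argument of \cite{HSR}, bounds this bias, but at $\delta_*$ the bound exceeds the spread of the target by a factor of at least $\kappa$. The authors point out that their estimate is not sharp.

Later work on IMLA has taken other directions. Dobson et al.\ \cite{D} prove geometric ergodicity and study a Metropolis-adjusted version. Wang and Lu \cite{WL} study a preconditioned version and expand its weak bias for small steps; the Wasserstein consequence of their expansion is conditional on an additional hypothesis on the invariant density. More is known about the explicit Unadjusted Langevin Algorithm (ULA). For $\delta\le1/L$ its bias is $O(\sqrt{\delta Ld/m})$ by \cite{DMM}, and Pedrotti and Whalley \cite{PW} recently improved this to $6\delta L\sqrt{d/m}$. Bounds of these forms carry no information once $\delta L\ge1$, which is the range for which IMLA was designed. Exact treatment of a quadratic part of the potential is a familiar device in other samplers \cite{CRSW,FMZ,Sch}. Other algorithms are also known to achieve $\sqrt\kappa\,d^{1/4}$ gradient complexity, up to logarithms, from a warm start \cite{CCLZ,YGC}. Our results concern IMLA itself.

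In this paper we find the worst-case order of the bias of IMLA in high dimension over the whole range $0<\delta\le\delta_*$. Besides $m$ and $L$, the answer involves the curvature $\ell$ of the non-quadratic part of the potential. For a fixed smooth prior and an increasingly informative Gaussian likelihood, our bound at $\delta_*$ \emph{decreases} like $\kappa^{-1/4}$, whereas that of \cite{K} grows like $\kappa$. A matching lower bound shows that without such structure no step size gives acceleration. To our knowledge, neither statement was previously available.

The upper bounds compare IMLA with two Markov chains that preserve the target exactly and coincide with IMLA on Gaussian targets. The first is an overrelaxation, in the sense of Adler \cite{A}, of the proximal sampler \cite{LST}. It runs a conditional Hamiltonian motion for half a period. Such half-turns are used to build samplers in \cite{CCLZ,YGC}; here one serves as a proof device, with a mass matrix that absorbs the stiffness. The second chain is a preconditioned Langevin diffusion, and we treat its local error by the Poisson-equation and martingale decomposition of \cite{PW}. The lower bound quantifies a known weakness of implicit integrators, which can misrepresent the average force that fast variables exert on slow ones \cite{AR,LAE}.

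Section~\ref{sec:problem} describes the models and recalls the bound of \cite{K}. Section~\ref{sec:main} states the results and their consequences for the choice of step size, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

\subsection{Bayesian imaging models with a stiff Gaussian part}

Let $0<m\le L$ and $0\le\ell\le L-m$. We denote by $\cU(m,\ell,L)$ the set of $U\in C^2(\R^d)$ that can be written, with $A$ symmetric, as
\begin{equation}\label{eq:class}
U(x)=\tfrac12x^TAx+g(x),\qquad A\succeq mI,\qquad 0\preceq\nabla^2g\preceq\ell I,\qquad \nabla^2U\preceq LI .
\end{equation}
The target is $\pi\propto e^{-U}$, and we set
\[
\kappa=\frac Lm,\qquad \nu=\frac{\ell^2}{\ell+m}\le\ell .
\]
Taking $A=mI$ shows that $\cU(m,L-m,L)$ contains every $m$-strongly convex $C^2$ potential with $L$-Lipschitz gradient. This is the class considered in \cite{K}. At the other extreme, $\cU(m,0,L)$ consists of quadratics. The algorithm does not need to know the decomposition \eqref{eq:class}.

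A typical intermediate example has an observation $y\sim\mathcal N(\mathcal Ax,\sigma^2I)$ and a prior potential $\frac m2|x|^2+g_0(x)$, with $g_0$ convex and $\ell$-smooth. Then $A=\sigma^{-2}\mathcal A^T\mathcal A+mI$, and $g$ differs from $g_0$ by an affine function. As $\sigma\to0$ the condition number diverges, while $m$ and $\ell$ stay fixed.

If $x_*$ minimises $U$, integration by parts gives $\int|x-x_*|^2\,d\pi\le d/m$. We therefore measure errors in the $2$-Wasserstein distance $W_2$ in units of $\sqrt{d/m}$. An error of one unit is already achieved by the point mass at $x_*$.

\subsection{Sampling using the implicit midpoint rule}

Given $\delta>0$ and independent standard Gaussian vectors $\xi_n$, IMLA is the recursion
\begin{equation}\label{eq:imla}
X_{n+1}=2\,\prox_U^{\delta/2}\big(X_n+\sqrt{\delta/2}\,\xi_n\big)-X_n,\qquad
\prox_U^h(y)=\arg\min_x\Big\{U(x)+\frac{|x-y|^2}{2h}\Big\}.
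\end{equation}
Equivalently, $X_{n+1}$ minimises
\[
F(x;X_n,\xi_n)=2U\Big(\frac{x+X_n}2\Big)+\frac1{2\delta}\big|x-X_n-\sqrt{2\delta}\,\xi_n\big|^2 .
\]
This is the member $\theta=1/2$ of the family studied in \cite{K}, and the one recommended there. We write $Q_n$ for the law of $X_n$ and put
\begin{equation}\label{eq:constants}
\delta_*=\frac2{\sqrt{Lm}},\qquad \mu=\min\Big\{m,\frac4{\delta^2L}\Big\},\qquad
C=\max_{a\in[m,L]}\Big|\frac{2-\delta a}{2+\delta a}\Big|=\frac{2-\delta\mu}{2+\delta\mu}.
\end{equation}
Thus $\mu=m$ for $\delta\le\delta_*$. As a function of $\delta$, the constant $C$ decreases on $(0,\delta_*]$ and increases afterwards.

Theorem~3.3 of \cite{K} bounds $W_2(Q_n,\pi)$ by $C^nW_2(Q_0,\pi)$ plus a bias term. For exact steps and $\delta\le\delta_*$, that term tends as $n\to\infty$ to
\begin{equation}\label{eq:old}
\sqrt\kappa\,\Big(\tfrac12\delta L+\tfrac23\sqrt{2\delta L}\Big)\sqrt{d/m}.
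\end{equation}
The rate $C$ is attained by Gaussian targets, so it is the bias that can be improved.

\section{Bias and complexity of IMLA}\label{sec:main}

The results for smooth models are expressed through the function
\[
\Phi(\delta)=\min\big\{5\delta\sqrt{\nu L},\ \sqrt{2\delta\nu},\ 3\big\}.
\]
The letters $c$ and $K$ denote positive universal constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only such constants.

\subsection{Analysis in the strongly log-concave case}

\begin{theorem}\label{thm:upper}
Let $U\in\cU(m,\ell,L)$ and $\delta>0$. The chain \eqref{eq:imla} has a unique invariant law $\pi_\delta$ with finite second moment, and
\begin{equation}\label{eq:bias}
W_2(\pi_\delta,\pi)\le\Phi(\delta)\sqrt{d/\mu}.
\end{equation}
If the steps are solved only to a tolerance $|\nabla F(X_{n+1};X_n,\xi_n)|\le\varepsilon$, then for every $Q_0$ with finite second moment and every $n\ge0$,
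\begin{equation}\label{eq:nonasym}
W_2(Q_n,\pi)\le C^nW_2(Q_0,\pi)+(1+C^n)\,\Phi(\delta)\sqrt{d/\mu}+\varepsilon/\mu .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

With $\ell=L-m$ the hypotheses are those of \cite{K}. For $\delta\le\delta_*$, the bound \eqref{eq:bias} then improves \eqref{eq:old} by a factor of at least $2\sqrt\kappa/3$, and it is of first order in $\delta$. The larger gain occurs when $\ell\ll L$. For small steps, the factor $L$ in the ULA bound of \cite{PW} is replaced by $\sqrt{\nu L}$. Beyond the explicit stability limit $L$ disappears altogether. In particular, at the accelerated step size,
\[
W_2(\pi_{\delta_*},\pi)\le2\sqrt{\nu/m}\;\kappa^{-1/4}\sqrt{d/m},
\]
whereas \eqref{eq:old} exceeds $\kappa\sqrt{d/m}$.

\subsection{Lower bound and number of steps}

The next theorem shows that each term of $\Phi$ has the right order. The error is already visible in the posterior mean, and it cannot be avoided by taking a longer step.

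\begin{theorem}\label{thm:lower}
There are universal constants $c_0\in(0,1]$ and $K_0\ge2$ with the following property. Let $0<\ell\le L-m$, $0<\delta_0\le\delta_*$ and
\begin{equation}\label{eq:dim}
d\ge K_0\max\Big\{1,\frac{\min\{L,1/\delta_0\}}{\ell+m}\Big\}.
\end{equation}
Then there is a $C^\infty$ potential $U\in\cU(m,\ell,L)$ such that, for every $\delta\ge\delta_0$,
\[
W_2(\pi_\delta,\pi)\ge\Big|\int x\,d\pi_\delta-\int x\,d\pi\Big|\ge c_0\,\Phi(\delta_0)\sqrt{d/m}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For the class of \cite{K}, condition \eqref{eq:dim} is just $d\ge K_0$. We now translate the two theorems into a number of steps. Let $N(\eta)$ be the least $n$ for which some $\delta>0$ guarantees
\[
W_2(Q_j,\pi)\le\eta\sqrt{d/m}\qquad\text{for all }j\ge n
\]
for the chain \eqref{eq:imla}, for every $U\in\cU(m,\ell,L)$ and every $Q_0$ with $W_2(Q_0,\pi)\le\sqrt{d/m}$.

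\begin{proposition}\label{prop:steps}
Set
\[
\Lambda(\eta)=\sqrt\kappa+\min\Big\{\frac{\sqrt{\nu L}}{m\eta},\ \frac{\nu}{m\eta^2}\Big\}.
\]
In every dimension, $N(\eta)\le K\Lambda(\eta)\log(1/\eta)$ for $0<\eta\le1/2$. If also $\kappa\ge4$, $\eta\le c_0$ and $d\ge K_0\min\{L/(\ell+m),\eta^{-2}\}$, then $N(\eta)\ge c\,\Lambda(\eta)\log(1/\eta)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

The second entry of the minimum is $\lesssim\sqrt\kappa$ exactly when
\begin{equation}\label{eq:threshold}
\nu\lesssim\eta^2\sqrt{Lm}.
\end{equation}
The first entry is $\lesssim\sqrt\kappa$ only under the stronger condition $\nu\lesssim\eta^2m$. Hence \eqref{eq:threshold} is the threshold for acceleration.

For the class of \cite{K} we obtain $N(\eta)\asymp(\kappa/\eta)\log(1/\eta)$. This improves the count $(\kappa/\eta)^2\log(1/\eta)$ that follows from \eqref{eq:old}. It also shows that the $\sqrt\kappa$ rate of convergence to $\pi_\delta$ proved in \cite{K} does not, on that class, give a $\sqrt\kappa$ rate of approximation of $\pi$.

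\subsection{Analysis in the non-smooth case}

The recursion \eqref{eq:imla} is defined for any convex potential, although the theorem of \cite{K} requires smoothness. Our first comparison argument extends to Lipschitz terms.

\begin{theorem}\label{thm:nonsmooth}
Let $U=U_0+\psi$, where $U_0\in\cU(m,\ell,L)$ and $\psi$ is convex and $G$-Lipschitz. For every $\delta>0$ and every $Q_0$ with finite second moment, the chain \eqref{eq:imla} satisfies
\begin{equation}\label{eq:nonsmooth}
W_2(Q_n,\pi)^2\le e^{-n\delta\mu/2}\,W_2(Q_0,\pi)^2+\frac{4\delta\nu d+12G\sqrt{\delta d}}{\mu}+2\delta^2G^2 .
\end{equation}
Conversely, suppose that $4/L\le\delta\le\delta_*$ and $\max\{K_0,\delta md\}\le G\sqrt{\delta d}\le d$. Then there is such a $U$, with $U_0$ quadratic, for which $\lim_nW_2(Q_n,\pi)^2\ge c_0^2\,G\sqrt{\delta d}/m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonsmooth}.
\end{proof}

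In the range of the converse we have $\delta^2G^2\le2G\sqrt{\delta d}/m$, so the two bounds match for $\nu=0$. An $\ell_1$ or total-variation prior with weight $\beta$ has $G\lesssim\beta\sqrt d$. If $U_0$ is quadratic and $\delta\le\delta_*$, the squared bias per pixel is then $\lesssim\beta\sqrt\delta/m+\beta^2\delta^2$. This depends neither on $L$ nor on the size of the image.

\subsection{Algorithmic recommendations}

For $0<\eta<3$ define
\begin{equation}\label{eq:step}
\delta(\eta)=\min\Big\{\delta_*,\ \max\Big\{\frac{\eta}{5\sqrt{\nu L}},\frac{\eta^2}{2\nu}\Big\}\Big\},
\end{equation}
with $\delta(\eta)=\delta_*$ if $\nu=0$. For a smooth model and a relative accuracy $\eta\le1/2$, the upper bound of Proposition~\ref{prop:steps} is achieved by $\delta=\delta(\eta/4)$. The choice $\delta_*$ made in \cite{K} is thus justified under \eqref{eq:threshold}, and a worst-case guarantee requires a shorter step otherwise.

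Whenever $\delta\ell\le1$, the proximal point at $y$ is the fixed point of the $\frac12$-contraction $p\mapsto(I+\frac\delta2A)^{-1}(y-\frac\delta2\nabla g(p))$. One step then costs a logarithmic number of evaluations of $\nabla g$ and of linear solves. For periodic deconvolution these solves reduce to fast Fourier transforms.

\section{Discussion and conclusions}\label{sec:disc}

We have identified the worst-case bias of IMLA, and the resulting number of steps, up to universal constants. The method tolerates arbitrary stiffness in the quadratic part of the potential, and its accuracy at long steps is governed by the curvature of the remainder. This gives a proof of acceleration for models with a strongly informative Gaussian likelihood and a fixed smooth strongly convex prior potential. It also rules out acceleration of IMLA on the full strongly log-concave class.

The upper bounds hold in every dimension, but the lower bound requires \eqref{eq:dim}, and we do not know the sharp order in smaller dimensions. We have treated only $\theta=1/2$ and constant step sizes. Hard constraints and weak log-concavity, both of which occur in Poisson imaging, are not covered and are natural subjects for further work.

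\appendix
\section{Appendix}

Throughout, $h=\delta/2$, $|x|_B^2=x^TBx$, and $\|V\|=(\E|V|^2)^{1/2}$ for a random vector $V$. We write
\[
J=(I+hA)^{-1},\qquad R=2J-I .
\]
Note that $\mu\le m$, $\mu h^2\le1/L$ and $h\mu\le1$. One step $X\mapsto X'$ of \eqref{eq:imla} reads
\begin{equation}\label{eq:mid}
p+h\nabla U(p)=X+\sqrt h\,\xi,\qquad X'=2p-X .
\end{equation}
When $X\sim\pi_\delta$ we call $p$ the \emph{stationary midpoint}.

We use the Brascamp--Lieb inequality \cite{BL}. It states that, under a probability density proportional to $e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$, every Lipschitz function $f$ satisfies $\Var f\le\E\ip{\nabla f}{(\nabla^2V)^{-1}\nabla f}$. The Gaussian Poincar\'e inequality is a special case.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin with the contraction property from \cite{K}. Take two steps \eqref{eq:mid} with the same $\xi$, and let $H$ be the average of $\nabla^2U$ on the segment between their midpoints. The difference of the states is multiplied by $(I-hH)(I+hH)^{-1}$, whose norm is at most $C<1$. The transition kernel is therefore a $W_2$-contraction on laws with finite second moment, which gives existence and uniqueness of $\pi_\delta$.

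Both comparison chains will make steps $Z\mapsto Z'$ of the form
\begin{equation}\label{eq:ref}
\bar z+h(A\bar z+b)=Z+\sqrt h\,\xi,\qquad Z'=2\bar z-Z,
\end{equation}
with a random vector $b$ in place of $\nabla g(\bar z)$. Suppose that \eqref{eq:mid} and \eqref{eq:ref} use the same $\xi$, and set
\[
D=X-Z,\qquad D'=X'-Z',\qquad u=p-\bar z,\qquad w=Au+\nabla g(p)-b .
\]
Then $D=u+hw$ and $D'=u-hw$, so that
\begin{equation}\label{eq:energy}
|D'|^2=|D|^2-4h\ip uw,\qquad |u|^2+h^2|w|^2=\tfrac12\big(|D|^2+|D'|^2\big).
\end{equation}
We need four lemmas. The first shows that evaluating $\nabla g$ at a displaced point has a cost proportional to $\nu$, whatever the size of $A$.

\begin{lemma}\label{lem:mono}
Let $x,x',u\in\R^d$, $e=x-x'-u$ and $\hat w=Au+\nabla g(x)-\nabla g(x')$. Then
\[
2\ip u{\hat w}\ge|u|_A^2+L^{-1}|\hat w|^2-\nu|e|^2\ge\mu\big(|u|^2+h^2|\hat w|^2\big)-\nu|e|^2 .
\]
\end{lemma}
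\begin{proof}
Let $B$ be the average of $\nabla^2g$ on the segment $[x',x]$ and let $H=A+B$. Then $\hat w-Hu=Be$. Expanding $|\hat w-Hu|_{H^{-1}}^2$ gives
\[
2\ip u{\hat w}=|u|_H^2+|\hat w|_{H^{-1}}^2-|Be|_{H^{-1}}^2 .
\]
We have $A\preceq H\preceq LI$. Since $H\succeq mI+B$ and $0\preceq B\preceq\ell I$, we also have
\begin{equation}\label{eq:nu}
BH^{-1}B\preceq B(mI+B)^{-1}B\preceq\nu I .
\end{equation}
This proves the first inequality. The second follows from $\mu\le m$ and $\mu h^2\le1/L$.
\end{proof}

Let $T=3.14\ldots$ be the first positive zero of the sine, and let $\alpha(dt)=\frac12\sin t\,dt$, a probability measure on $[0,T]$.

\begin{lemma}\label{lem:half}
Let $U=\frac12x^TAx+g$ with $A\succ0$ and with $g\in C^2$ convex and $\nabla g$ Lipschitz. Let $Z\sim\pi$ and $\xi\sim\mathcal N(0,I)$ be independent. Using one further independent Gaussian vector, one can construct a path $(z_t)_{0\le t\le T}$ from $z_0=Z$ such that $Z'=z_T$ has law $\pi$, relation \eqref{eq:ref} holds with $b=\int\nabla g(z_t)\,\alpha(dt)$, and
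\[
\|\bar z-z_t\|\le2\sqrt{hd}\qquad\text{for all }t\in[0,T].
\]
\end{lemma}
\begin{proof}
Put $Y=Z+\sqrt h\,\xi$. The conditional law $\pi_Y$ of $Z$ given $Y$ has potential
\[
U(z)+\frac{|z-Y|^2}{2h}=\tfrac12|z-JY|^2_{(hJ)^{-1}}+g(z)+\text{const}.
\]
Run the Hamiltonian flow of this potential with mass matrix $(hJ)^{-1}$:
\[
\ddot z_t=-(z_t-JY)-hJ\nabla g(z_t),\qquad z_0=Z,\qquad \dot z_0\sim\mathcal N(0,hJ),
\]
where $\dot z_0$ is independent of $(Z,\xi)$. The flow is globally defined and preserves volume and energy. Hence, given $Y$, each $z_t$ has law $\pi_Y$. In particular $z_T\sim\pi$.

By variation of constants and $\sin(T-t)=\sin t$,
\[
z_T-JY=-(Z-JY)-hJ\int_0^T\sin t\,\nabla g(z_t)\,dt .
\]
Thus $\bar z=(Z+z_T)/2=J(Y-hb)$, which is \eqref{eq:ref}. Finally, $\pi_Y$ is $h^{-1}$-strongly log-concave. The Brascamp--Lieb inequality gives $\|z_t-\E[Z\mid Y]\|\le\sqrt{hd}$ for every $t$, and the triangle inequality gives the last claim.
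\end{proof}

\begin{lemma}\label{lem:small}
Let $U\in\cU(m,\ell,L)$ with $\ell>0$, and let $hL\le1/25$. Then $W_2(\pi_\delta,\pi)\le10h\sqrt{\nu Ld/m}$. Moreover, the stationary midpoint $p$ can be coupled with some $q\sim\pi$ so that $p-q=u+e$, where
\[
\E|u|_A^2\le70h^2\nu Ld,\qquad \E|e|^2\le5h^2Ld .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the comparison chain.} Use orthonormal coordinates in which $A=\diag(a_i)$, and let $\Gamma=\diag\big(\operatorname{artanh}(ha_i)/(ha_i)\big)$. Since $ha_i\le hL\le1/25$,
\[
e^{-\delta\Gamma A}=R,\qquad I\preceq\Gamma\preceq\big(1+\tfrac12h^2L^2\big)I\preceq1.001\,I,\qquad 0\preceq\Gamma^{1/2}-J\preceq1.01\,hL\,I .
\]
The diffusion
\begin{equation}\label{eq:sde}
dz_s=-\Gamma\nabla U(z_s)\,ds+\sqrt{2\Gamma}\,dW_s
\end{equation}
is reversible with respect to $\pi$. Its semigroup $P_s=e^{s\mathcal L}$ is self-adjoint on $L^2(\pi)$, with Dirichlet form $\mathcal E(f)=\int|\nabla f|_\Gamma^2\,d\pi$; see \cite{BGL}. If $z_0\sim\pi$ and $f$ is Lipschitz, the spectral theorem gives
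\begin{equation}\label{eq:incr}
\E|f(z_s)-f(z_0)|^2=2\ip f{(I-P_s)f}_{L^2(\pi)}\le2s\,\mathcal E(f).
\end{equation}

Start \eqref{eq:sde} at $z_0=Z\sim\pi$ and put $Z'=z_\delta$. Variation of constants gives
\[
Z'=RZ-\int_0^\delta e^{-(\delta-s)\Gamma A}\Gamma\nabla g(z_s)\,ds+\int_0^\delta e^{-(\delta-s)\Gamma A}\sqrt{2\Gamma}\,dW_s .
\]
The stochastic integral has covariance $(I-R^2)A^{-1}=4hJ^2$. It therefore equals $2\sqrt hJ\xi$ for a standard Gaussian $\xi$ determined by $W$. Also $\int_0^\delta e^{-(\delta-s)\Gamma A}\Gamma\,ds=(I-R)A^{-1}=2hJ$. Hence $Z'=RZ+2J(\sqrt h\,\xi-hb)$, which is \eqref{eq:ref}, with
\[
b_i=\int\partial_ig(z_s)\,\alpha_i(ds)
\]
for certain deterministic probability measures $\alpha_i$ on $[0,\delta]$.

Using an independent Brownian bridge, construct a Brownian motion $\tilde W$ on $[0,h/2]$ with $\tilde W_{h/2}=\sqrt{h/2}\,\xi$. Let $\tilde z$ solve \eqref{eq:sde} from $Z$, driven by $\tilde W$, and set
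\[
q=\tilde z_{h/2}\sim\pi,\qquad e=\bar z-q,\qquad r=\nabla g(q)-b .
\]

\emph{Step 2: local errors.} Let $f=\nabla g-\int\nabla g\,d\pi$. The Brascamp--Lieb inequality and \eqref{eq:nu}, applied with $B=\nabla^2g(x)$, give $\|f(Z)\|^2\le\nu d$. Since $\ell^2=\nu(\ell+m)\le\nu L$, the number $\tau=(2\delta\sum_i\mathcal E(f_i))^{1/2}$ satisfies
\[
\tau^2\le4.004\,h\nu Ld,\qquad\text{and so}\qquad\tau\le0.41\sqrt{\nu d}.
\]
By \eqref{eq:incr} and Jensen's inequality, $\|b-\nabla g(Z)\|\le\tau$ and $\|\nabla g(q)-\nabla g(Z)\|\le\tau/2$. Hence $\|r\|\le3\tau/2\le0.62\sqrt{\nu d}$. Next,
\[
e=(J-\Gamma^{1/2})\sqrt h\,\xi-hJ\nabla U(Z)-hJ\big(b-\nabla g(Z)\big)+\int_0^{h/2}\Gamma\nabla U(\tilde z_s)\,ds .
\]
We have $\int|\nabla U|^2d\pi=\int\Delta U\,d\pi\le Ld$, $\sqrt{hL}\le1/5$ and $\nu\le L$. Therefore
\begin{equation}\label{eq:e}
\|e\|\le(0.21+1+0.41+0.51)\,h\sqrt{Ld}\le2.2\,h\sqrt{Ld}.
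\end{equation}

\emph{Step 3: Poisson equation.} As in \cite{PW}, we split $r$ into a telescoping part and a martingale increment. Define $\chi_i(0)=0$ and
\[
\chi_i(t)=\frac{\int e^{-st}\alpha_i(ds)-e^{-ht/2}}{1-e^{-\delta t}},\qquad t>0 .
\]
Both terms of the numerator lie in $[e^{-\delta t},1]$, so $|\chi_i|\le1$. Let $\varphi_i=2h\,\chi_i(-\mathcal L)f_i$. The spectral theorem and the equality in \eqref{eq:incr}, which holds on all of $L^2(\pi)$, give
\[
\|\varphi(Z)\|\le2h\sqrt{\nu d},\qquad\|\varphi(Z')-\varphi(Z)\|\le2h\tau .
\]
Let $\mathcal F$ denote the past at the start of the step. The driving noises are independent of $\mathcal F$, so
\[
2h\,\E[r_i\mid\mathcal F]=2h\Big(P_{h/2}-\int P_s\,\alpha_i(ds)\Big)f_i(Z)=(P_\delta-I)\varphi_i(Z).
\]
Consequently $M=2hr-\varphi(Z')+\varphi(Z)$ satisfies $\E[M\mid\mathcal F]=0$ and $\|M\|\le5h\tau$.

\emph{Step 4: global error.} Drive IMLA by the same $\xi$, and put $\hat w=Au+\nabla g(p)-\nabla g(q)$. Then $w=\hat w+r$ and $p-q=u+e$. The corrected errors $\tilde D=D+\varphi(Z)$ and $\tilde D'=D'+\varphi(Z')$ obey
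\[
\tilde D'=\tilde D-2h\hat w-M,\qquad\tilde D=u+h\hat w+hr+\varphi(Z).
\]
Expand the square, using $\E\ip{\tilde D}M=0$ and $hr+\varphi(Z)-M=\varphi(Z')-hr$. This gives
\[
\|\tilde D'\|^2=\|\tilde D\|^2-4h\,\E\ip u{\hat w}-4h\,\E\ip{\hat w}{\varphi(Z')-hr}+\|M\|^2 .
\]
Apply Lemma~\ref{lem:mono} with $(x,x')=(p,q)$, and the inequality $4|\ip{\hat w}v|\le|\hat w|^2/L+4L|v|^2$. We obtain
\begin{equation}\label{eq:tele}
\|\tilde D'\|^2\le\|\tilde D\|^2-h\,\E\big(2|u|_A^2+L^{-1}|\hat w|^2\big)+hS,
\end{equation}
where
\begin{align*}
S&=2\nu\|e\|^2+4L\|\varphi(Z')-hr\|^2+h^{-1}\|M\|^2\\
&\le\big(2\cdot2.2^2+4\cdot2.62^2+100.1\big)h^2\nu Ld\le138\,h^2\nu Ld .
\end{align*}
Iterate the construction with fresh noise from $X_0\sim\pi_\delta$ and $Z_0\sim\pi$. Summing \eqref{eq:tele} over sufficiently many steps shows that, at some step,
\[
\E\big(2|u|_A^2+L^{-1}|\hat w|^2\big)\le140\,h^2\nu Ld .
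\]
At that step $p$ is a stationary midpoint and $q\sim\pi$. Together with \eqref{eq:e}, this proves the second claim. For the first,
\[
W_2(\pi_\delta,\pi)\le\|u\|+h\|\hat w\|+h\|r\|\le\Big(\sqrt{70\kappa}+\frac{\sqrt{140}}{25}+0.62\Big)h\sqrt{\nu d}\le10h\sqrt{\kappa\nu d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:virial}
The stationary midpoint satisfies $\E p=\int x\,d\pi_\delta$, $\E\nabla U(p)=0$ and
\[
\E[p_i\,\partial_iU(p)]=\E\big[(I+h\nabla^2U(p))^{-1}\big]_{ii}\le J_{ii},\qquad i=1,\dots,d .
\]
\end{lemma}
\begin{proof}
We have $X'+X=2p$ and $X'-X=2(\sqrt h\,\xi-h\nabla U(p))$, and both $X$ and $X'$ have law $\pi_\delta$. Taking means gives the first two claims. Multiplying the $i$-th coordinates of the two identities gives $h\,\E[p_i\partial_iU(p)]=\sqrt h\,\E[p_i\xi_i]$. By \eqref{eq:mid}, $p$ is a $C^1$ function of $\xi$ with bounded Jacobian $\sqrt h\,(I+h\nabla^2U(p))^{-1}$. Gaussian integration by parts gives the equality, and $\nabla^2U\succeq A$ gives the inequality.
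\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat the terms of $\Phi$ in turn.

\emph{The term $\sqrt{2\delta\nu}$.} Couple IMLA with the chain of Lemma~\ref{lem:half}. Then $w=\int w_t\,\alpha(dt)$ with $w_t=Au+\nabla g(p)-\nabla g(z_t)$. Lemma~\ref{lem:mono} with $(x,x')=(p,z_t)$ and Jensen's inequality give
\begin{equation}\label{eq:avg}
2\ip uw\ge\mu\big(|u|^2+h^2|w|^2\big)-\nu\int|\bar z-z_t|^2\,\alpha(dt).
\end{equation}
By \eqref{eq:energy} and Lemma~\ref{lem:half},
\[
(1+h\mu)\|D'\|^2\le(1-h\mu)\|D\|^2+8h^2\nu d .
\]
Iterating from $X_0\sim\pi_\delta$ and $Z_0\sim\pi$ yields $W_2(\pi_\delta,\pi)^2\le4h\nu d/\mu=2\delta\nu d/\mu$.

\emph{The term $5\delta\sqrt{\nu L}$.} If $\ell>0$ and $hL\le1/25$, this is Lemma~\ref{lem:small}. Otherwise $\sqrt{2\delta\nu}\le5\delta\sqrt{\nu L}$, and the previous bound suffices.

\emph{The term $3$.} Let $X\sim\pi_\delta$, and now put $u=p-x_*$ and $\hat w=\nabla U(p)$. Lemma~\ref{lem:virial} gives $\E\ip u{\hat w}\le d$. Since $X-x_*+\sqrt h\,\xi=u+h\hat w$, Lemma~\ref{lem:mono} with $(x,x')=(p,x_*)$ and $e=0$ gives
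\[
\|X-x_*\|^2+hd=\E\big(|u|^2+h^2|\hat w|^2\big)+2h\,\E\ip u{\hat w}\le\frac{2d}\mu+2hd .
\]
As $h\le1/\mu$, we get $\|X-x_*\|^2\le3d/\mu$. Hence $W_2(\pi_\delta,\pi)\le(\sqrt3+1)\sqrt{d/\mu}$, and \eqref{eq:bias} is proved.

\emph{Inexact steps.} The function $F$ is $(1+hm)/\delta$-strongly convex. An inexact step therefore lies within $\varepsilon\delta/(1+hm)$ of the exact step from the same point. Compare it with a stationary exact chain driven by the same noise. The contraction property and $1-C=\delta\mu/(1+h\mu)$ give
\[
W_2(Q_n,\pi_\delta)\le C^nW_2(Q_0,\pi_\delta)+\frac{\varepsilon\delta}{(1+hm)(1-C)}\le C^nW_2(Q_0,\pi_\delta)+\frac\varepsilon\mu .
\]
Two applications of the triangle inequality and \eqref{eq:bias} give \eqref{eq:nonasym}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The example couples one slow coordinate to the radius of $k=d-1$ fast coordinates. IMLA evaluates the force at the midpoint, where that radius is too small, and this displaces the slow coordinate. We first bound the fluctuations of the midpoint.

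\begin{lemma}\label{lem:var}
Let $A=\diag(m,\lambda I_k)$ with $\lambda\ge m$, and suppose that $0\preceq\nabla^2g\preceq A/4$. If $f:\R^d\to\R$ is $1$-Lipschitz for $|\cdot|_A$, then for every $\delta>0$ the stationary midpoint satisfies $\Var f(p)\le16$.
\end{lemma}
\begin{proof}
Start the chain at $X_0=0$ and let $p_n$ be its midpoints. On the block where $A$ equals $a\in\{m,\lambda\}$, the matrices $J$ and $R$ are scalars, and \eqref{eq:mid} gives
\[
p_n=\sum_{j=0}^n\beta_j\big(\sqrt h\,\xi_{n-j}-h\nabla g(p_{n-j})\big),\qquad\beta_0=J,\qquad\beta_j=2J^2R^{j-1}\quad(j\ge1).
\]
From $1-R^2=4haJ^2$ and $1-|R|=2J\min\{1,ha\}$ we find
\[
h\sum_{j\ge0}\beta_j^2=\frac Ja\le\frac1a,\qquad h\sum_{j\ge0}|\beta_j|=hJ\Big(1+\frac1{\min\{1,ha\}}\Big)\le\frac2a .
\]
Take two values of $(\xi_0,\dots,\xi_n)$, write $\Delta$ for differences, and let $S=\max_{j\le n}|\Delta p_j|_A$. The hypothesis on $g$ gives $|\Delta\nabla g(p_j)|_{A^{-1}}\le S/4$.

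By Cauchy--Schwarz, the noise terms contribute at most $|\Delta\xi|$ to $|\Delta p_j|_A$. The gradient terms contribute at most $S/2$ on each of the two blocks. Hence $S\le|\Delta\xi|+S/\sqrt2$, and so $S\le4|\Delta\xi|$. The Gaussian Poincar\'e inequality gives $\Var f(p_n)\le16$. The proximal map is $1$-Lipschitz, so the law of $p_n$ converges in $W_2$ to that of $p$, and the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the potential.} Set
\[
\lambda=\min\Big\{\frac{L+m}2,\frac2{\delta_0}\Big\},\qquad\rho^2=\min\Big\{1,\frac{\ell+m}\lambda\Big\},\qquad\gamma=\frac{\ell}{6(\ell+m)} .
\]
Since $\delta_0\le\delta_*\le2/m$, we have $\lambda\ge m$ and $m\le\rho^2\lambda\le\ell+m$. Condition \eqref{eq:dim} gives $\rho^2k\ge K_0/4$, and we take $K_0\ge4$. For $x=(x_1,v)\in\R\times\R^k$ define
\[
s=x_1\sqrt{\frac m{\rho^2k}},\qquad\omega=\sqrt{1+\frac{\lambda|v|^2}k},\qquad\zeta(t)=\log(1+e^t),
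\]
and let
\begin{equation}\label{eq:example}
A=\diag(m,\lambda I_k),\qquad g(x)=\gamma\rho^2k\,\zeta(s+\omega).
\end{equation}
We have $0<\zeta'<1$ and $0<\zeta''\le1/4$. As a function of $y=v\sqrt{\lambda/k}$, $\omega$ satisfies $|\nabla\omega|\le1$ and $0\preceq\nabla^2\omega\preceq I$. The Hessian of $\zeta(s+\omega)$ in $(s,y)$ thus lies between $0$ and $\frac32I$, and so
\[
0\preceq\nabla^2g\preceq\tfrac32\gamma\,\diag(m,\rho^2\lambda I_k).
\]
The right side is bounded by each of $A/4$, $\ell I/4$ and $\rho^2\lambda I/4$. Since $\lambda+\ell/4\le L$, we have $U\in\cU(m,\ell,L)$. We also have $U\in\cU(m,\rho^2\lambda/4,2\lambda)$, and Lemma~\ref{lem:var} applies.

\emph{Step 2: stationary identities.} Fix $\delta\ge\delta_0$ and put $\vartheta=\min\{1,h\lambda\}$. Let $V$ be the pair $(s,\omega)$ evaluated at the stationary midpoint $p$, and let $V'$ be the same pair evaluated at $q\sim\pi$. Direct differentiation gives
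\[
\partial_1U=\sqrt{m\rho^2k}\,\big(s+\gamma\Psi_1(s,\omega)\big),\qquad\ip v{\nabla_vU}=k\,\Psi_2(s,\omega),
\]
where
\[
\Psi_1=\zeta'(s+\omega),\qquad\Psi_2=\omega^2-1+\gamma\rho^2\zeta'(s+\omega)\,(\omega-\omega^{-1}).
\]
Lemma~\ref{lem:virial} for $p$, and integration by parts for $q$, show that
\begin{equation}\label{eq:ident}
\E V_1=-\gamma\,\E\Psi_1(V),\quad\E V'_1=-\gamma\,\E\Psi_1(V'),\quad\E\Psi_2(V)\le\frac1{1+h\lambda},\quad\E\Psi_2(V')=1 .
\end{equation}
As $\Psi_2\ge\omega^2-1$, both $\E V$ and $\E V'$ lie in the rectangle $\Omega=[-1,0]\times[1,\sqrt2]$.

\emph{Step 3: fluctuations and coupling.} The map $x\mapsto(s,\omega)$ is $1$-Lipschitz for the norm defined by
\[
|x|_*^2=\frac{mx_1^2}{\rho^2k}+\frac{\lambda|v|^2}k\le\min\Big\{\frac{|x|_A^2}{\rho^2k},\frac{\lambda|x|^2}k\Big\}.
\]
Lemma~\ref{lem:var} and the Brascamp--Lieb inequality therefore give
\begin{equation}\label{eq:fluct}
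\|V-\E V\|\le\frac6{\rho\sqrt k},\qquad\|V'-\E V'\|\le\frac6{\rho\sqrt k}.
\end{equation}
We claim that some coupling has $\|V-V'\|\le K\vartheta$. If $h\lambda>1/50$, every coupling does, by \eqref{eq:fluct} and because both means lie in $\Omega$. If $h\lambda\le1/50$, apply Lemma~\ref{lem:small} in the class $\cU(m,\rho^2\lambda/4,2\lambda)$. Since $d\le2k$, it gives $p-q=u+e$ with $\E|u|_*^2\le70h^2\lambda^2$ and $\E|e|_*^2\le20h^2\lambda^2$. This proves the claim.

\emph{Step 4: linearisation.} On the half-plane $\R\times[1,\infty)$ we have $|\nabla\Psi_j(z)|\le K(1+|z|)$ for $j=1,2$. The second derivatives of $\Psi_j$ are bounded by $K$ at points of the half-plane within distance $1$ of $\Omega$. Hence
\[
|\nabla\Psi_j(z)-\nabla\Psi_j(z_0)|\le K|z-z_0|\qquad\text{for }z\in\R\times[1,\infty),\ z_0\in\Omega .
\]
With $V^t=V'+t(V-V')$, Step 3 and Cauchy--Schwarz give
\begin{multline}\label{eq:lin}
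\big|\E\Psi_j(V)-\E\Psi_j(V')-\Psi_j(\E V)+\Psi_j(\E V')\big|\\
=\Big|\int_0^1\E\ip{\nabla\Psi_j(V^t)-\nabla\Psi_j(\E V^t)}{V-V'}\,dt\Big|\le\frac{K\vartheta}{\rho\sqrt k}.
\end{multline}
Write $(\Delta s,\Delta\omega)=\E V-\E V'$. Since $\zeta''\ge c$ on $[0,\sqrt2]$, the first two identities in \eqref{eq:ident} and \eqref{eq:lin} imply
\[
\frac{|\Delta s|}\gamma\ge c\,|\Delta s+\Delta\omega|-\frac{K\vartheta}{\rho\sqrt k},
\qquad\text{so}\qquad
|\Delta\omega|\le K\Big(\frac{|\Delta s|}\gamma+\frac\vartheta{\rho\sqrt k}\Big).
\]
The last two relations in \eqref{eq:ident} and \eqref{eq:lin} then imply
\[
\frac\vartheta2\le\frac{h\lambda}{1+h\lambda}\le K\Big(|\Delta s|+|\Delta\omega|+\frac\vartheta{\rho\sqrt k}\Big)\le K\Big(\frac{|\Delta s|}\gamma+\frac\vartheta{\rho\sqrt k}\Big).
\]
None of these constants depends on $K_0$. For $K_0$ large enough the last term can be absorbed on the left, which leaves $|\Delta s|\ge c\gamma\vartheta$. By Lemma~\ref{lem:virial}, $p$ has the mean of $\pi_\delta$. Therefore
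\begin{equation}\label{eq:shift}
\Big|\int x_1\,d\pi_\delta-\int x_1\,d\pi\Big|\ge c\,\gamma\rho\,\vartheta\sqrt{k/m}.
\end{equation}

\emph{Step 5: comparison with $\Phi$.} We have $\vartheta\ge\delta_0\lambda/2$ and
\[
6\gamma\rho=\min\Big\{\frac\ell{\ell+m},\sqrt{\frac\nu\lambda}\Big\}\ge\frac12\min\Big\{1,\sqrt{\frac\nu\lambda}\Big\}.
\]
Indeed, $\ell/(\ell+m)\ge1/2$ if $\ell\ge m$, and $\ell/(\ell+m)=\sqrt{\nu/(\ell+m)}\ge\sqrt{\nu/(2\lambda)}$ otherwise.

If $\lambda=2/\delta_0$, it follows that $\gamma\rho\vartheta\ge c\min\{1,\sqrt{\delta_0\nu}\}$. If $\lambda=(L+m)/2$, then $\nu\le L\le2\lambda$, and so $\gamma\rho\vartheta\ge c\,\delta_0\sqrt{\nu L}$. In both cases $\gamma\rho\vartheta\ge c\,\Phi(\delta_0)$. The theorem follows from \eqref{eq:shift}, since $k\ge d/2$ and $W_2$ dominates the distance between means.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:steps}}\label{app:steps}

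\begin{proof}
The step size \eqref{eq:step} satisfies $1/(m\,\delta(\eta))\asymp\Lambda(\eta)$. It also satisfies $\Phi(\delta(\eta))\le\eta$, with equality if $\delta(\eta)<\delta_*$.

For the upper bound take $\delta=\delta(\eta/4)$. Then $\mu=m$ and $C\le e^{-\delta m}$, so \eqref{eq:nonasym} gives
\[
W_2(Q_n,\pi)\le\big(e^{-n\delta m}+\eta/2\big)\sqrt{d/m}.
\]
Any $n\ge\log(2/\eta)/(\delta m)$ suffices.

For the lower bound, suppose that $(n,\delta)$ has the property defining $N(\eta)$, and let $\delta_0=\delta(2\eta/c_0)$. We show that $C(\delta)\ge C(\delta_0)$. This is clear if $\delta_0=\delta_*$. Otherwise $\ell>0$ and $\Phi(\delta_0)=2\eta/c_0$, whence $4\eta^2\le2\delta_0\nu\le2\delta_0(\ell+m)$. The assumption on $d$ then implies \eqref{eq:dim}. If $\delta\ge\delta_0$, Theorem~\ref{thm:lower} would give a target with $\lim_jW_2(Q_j,\pi)\ge2\eta\sqrt{d/m}$, a contradiction. So $\delta<\delta_0$, and again $C(\delta)\ge C(\delta_0)$.

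Since $\delta_0m/2\le\kappa^{-1/2}\le1/2$, we have $C(\delta_0)\ge e^{-2\delta_0m}$. Take $U=a|x|^2/2$, where $a\in\{m,L\}$ attains the maximum in \eqref{eq:constants}. Let $Q_0$ be a translate of $\pi$ by a vector of length $\sqrt{d/m}$. The mean of $Q_n$ has length $C(\delta)^n\sqrt{d/m}$, so $e^{-2n\delta_0m}\le\eta$. Hence
\[
n\ge\frac{\log(1/\eta)}{2\delta_0m}\ge c\,\Lambda(2\eta/c_0)\log(1/\eta)\ge c\,\Lambda(\eta)\log(1/\eta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}

\begin{proof}
Write $U_0=\frac12x^TAx+g$ as in \eqref{eq:class}. Assume first that $\psi$ is $C^2$ with Lipschitz gradient. Use the coupling of Lemma~\ref{lem:half} with $g+\psi$ in place of $g$, and put $e_t=\bar z-z_t$. Then \eqref{eq:energy} holds with $w=w^0+w^1$, where
\[
w^0=Au+\int\big(\nabla g(p)-\nabla g(z_t)\big)\,\alpha(dt),\qquad w^1=\int\big(\nabla\psi(p)-\nabla\psi(z_t)\big)\,\alpha(dt).
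\]
The vector $w^0$ satisfies \eqref{eq:avg}. Since $p-z_t=u+e_t$, monotonicity of $\nabla\psi$ gives $\ip u{w^1}\ge-2G\int|e_t|\,\alpha(dt)$. Since $|w^1|\le2G$, we also have $|w^0|^2\ge\frac12|w|^2-4G^2$. Therefore
\[
2\ip uw\ge\frac\mu2\big(|u|^2+h^2|w|^2\big)-\Xi,\qquad\Xi=4\mu h^2G^2+\int\big(\nu|e_t|^2+4G|e_t|\big)\,\alpha(dt).
\]
By \eqref{eq:energy},
\[
(1+h\mu/2)\|D'\|^2\le(1-h\mu/2)\|D\|^2+2h\,\E\Xi,
\]
and Lemma~\ref{lem:half} gives $\E\Xi\le4\mu h^2G^2+4h\nu d+8G\sqrt{hd}$. Iterate from an optimal coupling of $Q_0$ and $\pi$, using $(1-h\mu/2)/(1+h\mu/2)\le e^{-h\mu}$. This yields
\[
W_2(Q_n,\pi)^2\le e^{-nh\mu}\,W_2(Q_0,\pi)^2+8h^2G^2+\frac{8h\nu d+16G\sqrt{hd}}\mu,
\]
which implies \eqref{eq:nonsmooth}.

For general $\psi$, let $\psi_j$ be its convolution with $\mathcal N(0,I/j)$. This function is smooth, convex and $G$-Lipschitz, has Lipschitz gradient, and satisfies $|\psi_j-\psi|\le G\sqrt{d/j}$. The corresponding targets converge to $\pi$ in $W_2$, because their densities with respect to $\pi$ tend uniformly to $1$. The proximal maps converge uniformly, because they minimise $h^{-1}$-strongly convex functions whose difference tends uniformly to $0$. These maps are $1$-Lipschitz, so for fixed $n$ the laws of the $n$-th iterates converge in $W_2$. Hence \eqref{eq:nonsmooth} passes to the limit.

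For the converse, apply Theorem~\ref{thm:lower} with $\delta_0=\delta$ and $\ell=G/\sqrt{\delta d}$. The assumptions give $m\le\ell\le1/\delta\le L/4$ and $\delta\ell d\ge K_0$, so $\ell\le L-m$ and \eqref{eq:dim} holds. In \eqref{eq:example} we have $\lambda=2/\delta$. Using $m\le\rho^2\lambda$ and $\gamma\rho^2\le\ell/(6\lambda)$,
\[
|\nabla g|\le\sqrt2\,\gamma\rho^2\sqrt{k\lambda}\le\tfrac16\,\ell\sqrt{\delta d}\le G .
\]
We may thus take $U_0=\frac12x^TAx$ and $\psi=g$. For this value of $\ell$ we have $\nu\ge\ell/2$, $\delta L\ge4$ and $\delta\ell\le1$, so $\Phi(\delta)^2\ge\delta\ell$. The squared bias is therefore at least $c_0^2\,\delta\ell d/m=c_0^2\,G\sqrt{\delta d}/m$.
\end{proof}

\end{document}
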